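# A short proof of the optimality theorems for weighted discriminant rules in normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wakaki and Aoshima found the second order optimal weight in a class of discriminant rules containing the W–rule and the Z–rule, for two normal populations with a common covariance matrix, fixed dimension and proportionally growing sample sizes. We deduce both of their optimality theorems from one scalar Taylor expansion and two moments of a residual Mahalanobis distance. The gain from the optimal weight appears as an explicit square, with error $o(n^{-2})$. For the constrained problem the error is $O(n^{-3})$ under the original smoothness assumptions. For the total risk it is $O(n^{-3})$ if the second order coefficients are also locally Lipschitz, and an example shows that their continuity alone is not enough.

*Key words:* linear discriminant function, W–rule, Z–rule, conditional distribution, asymptotic expansion.
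*AMS subject classifications:* 62H30, 62E20

## 1 Introduction

An observation $\boldsymbol x$ is to be assigned to $\Pi_1:N_p(\boldsymbol\mu_1,\Sigma)$ or $\Pi_2:N_p(\boldsymbol\mu_2,\Sigma)$, whose parameters are unknown. Independent training samples of sizes $N_1,N_2$ give the means $\bar{\boldsymbol x}_1,\bar{\boldsymbol x}_2$ and the pooled covariance matrix $S$ with $n=N-2$ degrees of freedom, where $N=N_1+N_2$. Put $\boldsymbol\delta=\boldsymbol\mu_2-\boldsymbol\mu_1$, $\boldsymbol d=\bar{\boldsymbol x}_2-\bar{\boldsymbol x}_1$ and
$$\Delta^2=\boldsymbol\delta'\Sigma^{-1}\boldsymbol\delta,\qquad D^2=\boldsymbol d'S^{-1}\boldsymbol d,\qquad q_i=(\boldsymbol x-\bar{\boldsymbol x}_i)'S^{-1}(\boldsymbol x-\bar{\boldsymbol x}_i).$$
Throughout, $p$ and $\Delta>0$ are fixed, $n\to\infty$, and $N_1/N_2$ has a finite positive limit. We write $P_i(\phi)$ for the probability that a rule $\phi$ misclassifies an observation from $\Pi_i$.

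The W–rule of Wald [12] and Anderson [1] compares $q_1$ with $q_2$. The Z–rule of Kudo [7] and John [6] first multiplies $q_i$ by $N_i/(N_i+1)$, and Das Gupta [5] proved a minimax property for it. Matsumoto [8] studied optimality in a class containing both rules when the dimension is large. For fixed dimension, Wakaki and Aoshima [11] let the weight and the cut–off point depend on $D^2$. They found the best weight for the total risk
$$risk_1(\phi)=c_1\pi_1P_1(\phi)+c_2\pi_2P_2(\phi),$$
with positive costs $c_i$ and prior probabilities $\pi_i$, and also for minimizing $P_2$ when $P_1-kP_2$ is prescribed. These are their Theorems 3 and 4, and we keep those numbers.

The proof in [11], the only one known to us, starts from a Hermite expansion obtained by inverting a characteristic function. It then needs mixed derivatives up to the third order, involving $2p+p(p+1)/2$ sample statistics. The optimal weight emerges from cancellations among these derivatives.

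Our proof rests on the fact that each rule is, to the required order, a linear rule whose cut–off point is moved by a multiple of a nearly centred statistic $\rho$. Given $\rho$ and three scalar statistics, the linear discriminant function is exactly normal. The comparison of a rule with its linear rule therefore needs only two moments of $\rho$.

The distribution theory behind this is not new. The relevant invariants were studied by Sitgreaves [10], and representations of W by simple variables go back to Bowker [4]. Yamada, Sakurai and Fujikoshi [13] express W and Z as normal mixtures. Our Lemma 1 is essentially the representation of Bodnar, Mazur, Ngailo and Parolya [3, Theorem 3], with the mixing variable identified as the residual distance, and we prove it in Appendix A. The recursive choice of the cut–off point and the multiplier argument in section 4 follow [11]; see also Anderson [2].

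Theorem 3 of [11] is stated as a strict inequality up to $O(n^{-3})$. We obtain the strict inequality for all large $n$, with no remainder, when $p\ge2$ and the competing weight differs from the optimal one in the limit. Otherwise the gain vanishes at order $n^{-2}$. In that case the error $O(n^{-3})$ needs a condition not stated in [11]. We give such a condition, and a counterexample without it.

## 2 Class of discriminant rules

Put $w_i=N_i/N$ and $r_i=1/w_i$. A rule in the class $\mathcal C$ assigns $\boldsymbol x$ to $\Pi_1$ exactly when
$$\tfrac12\{(1+\alpha(D^2))q_1-(1-\alpha(D^2))q_2\}\le\beta(D^2),\tag{2.1}$$
where, locally uniformly on $(0,\infty)$,
$$\alpha=\frac{\alpha_1}{n}+\frac{\alpha_2}{n^2}+O(n^{-3}),\qquad \beta=\beta_0+\frac{\beta_1}{n}+\frac{\beta_2}{n^2}+O(n^{-3}).$$
Here $\beta_0$ is a $C^2$ function of $D^2$. The other four coefficients are continuous functions of $(D^2,w_1)$, and we suppress $w_1$.

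In [11], $\alpha_1$ and $\beta_1$ are required to be $C^1$, and $r_i$ denotes $n/N_i=(1-2/N)/w_i$. For coefficients polynomial in $r_1,r_2$, such as those obtained there, the change of convention affects only $\alpha_2,\beta_2$ and the $O(n^{-3})$ terms.

With each rule we associate the following functions of $D^2$:
$$\gamma=p-1+\frac{\beta_0^2}{D^2}+\frac{D^2}4,\qquad h=\beta_1-\gamma\alpha_1,\qquad \alpha_{opt}=\frac{r_2-r_1}2-\beta_0 .$$
We call the rule *regular* if $\alpha_1$, $\beta_1$ and $\beta_2-\gamma\alpha_2$ are Lipschitz in $D^2$, uniformly on compact sets of $(D^2,w_1)$.

Let $\boldsymbol z=\boldsymbol x-\frac12(\bar{\boldsymbol x}_1+\bar{\boldsymbol x}_2)$ and
$$V=\boldsymbol z'S^{-1}\boldsymbol d,\qquad R=\boldsymbol z'S^{-1}\boldsymbol z-V^2/D^2,\qquad \rho=R-(p-1).$$
Thus $-V$ is the W statistic, and $R$ is the squared sample Mahalanobis distance from $\boldsymbol x$ to the line through the two sample means. Since $\frac12(q_1-q_2)=V$ and $\frac12(q_1+q_2)=R+V^2/D^2+D^2/4$, inequality (2.1) reads
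$$g(V):=V-\beta+\alpha\Big\{\gamma+\rho+\frac{V^2-\beta_0^2}{D^2}\Big\}\le0.\tag{2.2}$$

By affine invariance we take $\Sigma=I_p$. We shall condition on $\omega=(d_1,U,s)$, where
$$d_1=\boldsymbol\delta'\boldsymbol d/\Delta,\qquad U=|\boldsymbol d|^2-d_1^2,\qquad s=|\boldsymbol d|^2/D^2 .$$
Then $D^2=(d_1^2+U)/s$, and the component of $\boldsymbol\delta$ orthogonal to $\boldsymbol d$ has squared length $\xi=\Delta^2U/(d_1^2+U)$. Put $\kappa_1=-w_2$, $\kappa_2=w_1$ and $\sigma^2=(r_1+r_2)/N$.

**Lemma 1.** *Suppose that $\boldsymbol x$ comes from $\Pi_i$.*

(i) *$d_1\sim N(\Delta,\sigma^2)$, $U\sim\sigma^2\chi^2_{p-1}$ and $ns\sim\chi^2_{n-p+1}$ are independent.*

(ii) *Given $\omega$, $R$ is distributed as $n|\boldsymbol Y|^2/\chi^2_{n-p+2}$, with independent numerator and denominator. Here $\boldsymbol Y$ is normal with covariance matrix $(1+1/N)I_{p-1}$ and $|E\boldsymbol Y|^2=\kappa_i^2\xi$. If $p=1$, then $R=U=0$.*

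(iii) *Given $(\omega,R)$, $V$ is distributed as $N(m_i,(1+v)D^2/s)$, where*
$$m_i=\tfrac12(w_2-w_1)D^2+\kappa_i\Delta d_1/s,\qquad v=1/N+R/n .$$

By (ii), $E[R\mid\omega]=\frac n{n-p}\{(p-1)(1+1/N)+\kappa_i^2\xi\}$, and each conditional moment of $R$ is bounded for large $n$. With the second moment of a noncentral chi-square variable, this gives
$$\begin{aligned}nE[\rho\mid\omega]&=p^2-1+n\kappa_i^2\xi+O(n^{-1}+\xi),\\ E[\rho^2\mid\omega]&=2(p-1)+O(n^{-1}+\xi).\end{aligned}\tag{2.3}$$

By (i), $\omega$ tends in probability to $\omega_0=(\Delta,0,1)$. Apart from an exponentially small probability, it lies in the box
$$\Omega=\{|d_1-\Delta|\le\Delta/2,\ \ 0\le U\le1,\ \ |s-1|\le1/2\},$$
on which $D^2$ stays in a compact subset of $(0,\infty)$. For a continuous function $A$ on $\Omega$, write $\bar A=E[A(\omega)\mid\omega\in\Omega]$, so that $\bar A=A(\omega_0)+o(1)$. If $B$ is a $C^2$ function on $\Omega$, then
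$$\overline{AB}=\bar A\,B(\omega_0)+o(1),\qquad \overline{n\xi A}=(p-1)(r_1+r_2)\bar A+o(1),\tag{2.4}$$
*and both errors are $O(n^{-1})$ if $A$ is Lipschitz.*

Indeed, $\omega-\omega_0$ has mean and mean square $O(n^{-1})$. Hence $\bar B=B(\omega_0)+O(n^{-1})$, and the covariance of $A$ and $B$ is $o(1)$, or $O(n^{-1})$ for Lipschitz $A$. This is the first formula.

For the second, write $\xi A=UA_1$ with $A_1=A\Delta^2/(d_1^2+U)$. By the first formula, $\bar A_1$ equals $\bar A$ within the stated error. Setting $U=0$ in $A_1$ changes it by $o(1)$ in mean square, or by $O(U)$ for Lipschitz $A$, and makes it independent of $nU$. Finally, $nU$ has bounded variance and mean $(p-1)(r_1+r_2)+O(n^{-1})$.

## 3 Reducing the total risk

Given $\beta_0$, let $\psi_h$ be the linear rule which assigns $\boldsymbol x$ to $\Pi_1$ when
$$V\le t_0:=\beta_0(D^2)+h(D^2)/n.$$
Let $f_i$ be the density of $N((-1)^i\Delta^2/2,\Delta^2)$ at the point $\beta_0(\Delta^2)$. Then
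$$f_1=cf_2,\qquad c=\exp\{-\beta_0(\Delta^2)\}.\tag{3.1}$$

**Lemma 2.** *Let $\phi\in\mathcal C$ and $h=\beta_1-\gamma\alpha_1$. For $i=1,2$,*
$$P_i(\phi)-P_i(\psi_h)=\frac{f_i}{n^2}\Big\{\frac12\bar Q+(-1)^i\bar\eta\Big\}+o(n^{-2}),\tag{3.2}$$
*where $Q$ and $\eta$ are the following functions of $D^2$:*
$$\begin{aligned}Q&=(p-1)\{(\alpha_1-\alpha_{opt})^2-\alpha_{opt}^2\},\\ \eta&=\beta_2-\gamma\alpha_2-\frac{2\alpha_1\beta_0h}{D^2}-(p-1)\alpha_1\Big\{\frac{\alpha_1\beta_0}{D^2}+\gamma+\frac{r_1+r_2}2\Big\}.\end{aligned}$$
*If $\phi$ is regular, the remainder is $O(n^{-3})$.*

*Proof.* Let $\boldsymbol x$ come from $\Pi_i$ and condition on $\omega\in\Omega$. All bounds are uniform on $\Omega$.

*The cut–off point for $V$.* Put
$$t=t_0-\frac{\alpha_1\rho}n+\frac{t_2}{n^2},\qquad t_2=\beta_2-\alpha_2(\gamma+\rho)-\frac{2\alpha_1\beta_0(h-\alpha_1\rho)}{D^2}.$$
Substitution in (2.2) gives $g(t)=O((1+R)^2n^{-3})$ and
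$$g(V)=g(t)+(V-t)\{1+\alpha(V+t)/D^2\}.$$
If $|V|+R\le\sqrt n$ and $n$ is large, the factor in braces exceeds $1/2$. Hence the events $\{g(V)\le0\}$ and $\{V\le t\}$ can differ only if $|V-t|\le2|g(t)|$ or $|V|+R>\sqrt n$. The first case has probability $O(n^{-3})$, because $V$ has a bounded density given $(\omega,R)$. So has the second, because $V$ and $R$ have bounded sixth moments given $\omega$. We may therefore replace $\phi$ by the rule $V\le t$.

*Averaging over $R$.* Let $F_i(\cdot,v)$ be the distribution function of $N(m_i,(1+v)D^2/s)$, and let $\hat f_i$ be its density for $v=0$. Each partial derivative of $F_i$ is bounded on $\mathbb R\times[0,\infty)$. By the heat equation, the derivative of the density in $v$ at $v=0$ is $(D^2/2s)\hat f_i''$. Since $nv=\rho+p+O(n^{-1})$, Taylor's formula at $(\beta_0,0)$ gives
$$\begin{aligned}n^2\{F_i(t,v)-F_i(t_0,v)\}={}&(t_2-n\alpha_1\rho)\hat f_i+\big(\tfrac12\alpha_1^2\rho^2-\alpha_1h\rho\big)\hat f_i'\\&-\alpha_1\rho(\rho+p)\frac{D^2}{2s}\hat f_i''+O\big((1+R)^3/n\big),\end{aligned}$$
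with $\hat f_i,\hat f_i',\hat f_i''$ evaluated at $\beta_0$. By (2.3), the conditional mean of this expression is
$$\begin{aligned}&\Big\{\beta_2-\gamma\alpha_2-\frac{2\alpha_1\beta_0h}{D^2}-\alpha_1(p^2-1+n\kappa_i^2\xi)\Big\}\hat f_i\\&\qquad+(p-1)\Big\{\alpha_1^2\hat f_i'-\alpha_1\frac{D^2}s\hat f_i''\Big\}+O(n^{-1}+\xi).\end{aligned}\tag{3.3}$$

*Averaging over $\omega$.* The mean of (3.3) on $\Omega$ equals $(-1)^in^2\{P_i(\phi)-P_i(\psi_h)\}+O(n^{-1})$, and $\bar\xi=O(n^{-1})$. Apart from the factor $n\xi$, each main term of (3.3) is a polynomial in $\alpha_1,h,\beta_2-\gamma\alpha_2$ times a $C^2$ function of $\omega$. The same holds for the terms of $Q$ and $\eta$. By (2.4), we may evaluate all these $C^2$ factors at $\omega_0$ and replace $n\kappa_i^2\xi$ by
$$(p-1)\kappa_i^2(r_1+r_2)=(p-1)(r_i-1).$$
Write $\varepsilon=(-1)^i$. At $\omega_0$ we have $m_i=\varepsilon\Delta^2/2$, so
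$$\hat f_i=f_i,\qquad \hat f_i'=\Big(\frac\varepsilon2-\frac{\beta_0}{\Delta^2}\Big)f_i,\qquad \Delta^2\hat f_i''=(\gamma-p-\varepsilon\beta_0)f_i .$$
The main part of (3.3) becomes
$$f_i\Big[\beta_2-\gamma\alpha_2-\frac{2\alpha_1\beta_0h}{\Delta^2}+(p-1)\Big\{\alpha_1^2\Big(\frac\varepsilon2-\frac{\beta_0}{\Delta^2}\Big)-\alpha_1(\gamma+r_i-\varepsilon\beta_0)\Big\}\Big].$$
Since $r_i-\varepsilon\beta_0=\frac12(r_1+r_2)+\varepsilon\alpha_{opt}$, this is $f_i(\eta+\varepsilon Q/2)$, which proves (3.2). For a regular rule, the errors from (2.4) are $O(n^{-1})$. □

By (3.1), $\eta$ drops out of $P_1+cP_2$. Suppose that $\phi,\phi^*\in\mathcal C$ have the same $\beta_0$ and the same $h$, and that $\phi$ has $\alpha_1=\alpha_{opt}$. Stars denote the coefficients of $\phi^*$. Lemma 2 compares both rules with the same $\psi_h$, so
$$(P_1+cP_2)(\phi^*)-(P_1+cP_2)(\phi)=\frac{(p-1)f_1M}{n^2}+o(n^{-2}),\tag{3.4}$$
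where
$$M=\overline{(\alpha_1^*-\alpha_{opt})^2}\ge0,\qquad M=\{\alpha_1^*(\Delta^2)-\alpha_{opt}(\Delta^2)\}^2+o(1).\tag{3.5}$$
The remainder in (3.4) is $O(n^{-3})$ if both rules are regular.

**Theorem 3.** *Let $b_0=-\log\{c_2\pi_2/(c_1\pi_1)\}$, and let $\phi^*\in\mathcal C$ have $\beta_0^*=b_0$. Let $\phi\in\mathcal C$ have*
$$\alpha_1=\frac{r_2-r_1-2b_0}2,\qquad\beta_0=b_0,\qquad\beta_1=\beta_1^*+\gamma(\alpha_1-\alpha_1^*),$$
*with any $\alpha_2,\beta_2$. Then, with $M$ as in* (3.5),
$$risk_1(\phi^*)-risk_1(\phi)=c_1\pi_1\frac{(p-1)f_1M}{n^2}+o(n^{-2}).$$
*In particular, $risk_1(\phi)<risk_1(\phi^*)$ for all large $n$ if $p\ge2$ and $\lim\{\alpha_1^*(\Delta^2)-\alpha_1\}\ne0$. If both rules are regular, the remainder is $O(n^{-3})$.*

*Proof.* The two rules have the same $\beta_0$ and $h$, and $risk_1=c_1\pi_1(P_1+cP_2)$. Apply (3.4). □

**Remark 1.** Formula (3.3) explains the two parts of $\alpha_{opt}$. The part $(r_2-r_1)/2$ arises because the noncentrality of $R$ differs between the populations. The part $-\beta_0$ arises because $R$ increases the variance of $V$.

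**Remark 2.** With cut–off point $b_0$, the W–rule has $M=\frac14(r_2-r_1-2b_0)^2$. The Z–rule has $\alpha_1^*=(r_2-r_1)/2$, and hence $M=b_0^2$.

## 4 Unknown prior probabilities

Fix $k\ge0$ and $u$ with $-k<u<1$, and put $G=P_1-kP_2$. We call $\phi\in\mathcal C$ *calibrated* if
$$G(\phi)=u+o(n^{-2})\tag{4.1}$$
for every $\Delta>0$ and every sequence of sample sizes allowed in section 1. The choice $(k,u)=(c_2/c_1,0)$ is the equalizing condition used in [11] for the minimax criterion, and $k=0$ prescribes $P_1$.

### 4.1 The cut–off point

We show that for each $(\alpha_1,\alpha_2)$ exactly one triple $(\beta_0,\beta_1,\beta_2)$ gives a calibrated rule, and that its $\beta_0$ and $h$ do not depend on $(\alpha_1,\alpha_2)$.

By Lemmas 1 and 2, the limit of (4.1) is
$$1-\Phi\Big(\frac{\beta_0}\Delta+\frac\Delta2\Big)-k\Phi\Big(\frac{\beta_0}\Delta-\frac\Delta2\Big)=u,\tag{4.2}$$
where $\Phi$ is the standard normal distribution function. As a function of $\beta_0$, the left side decreases from $1$ to $-k$ with derivative $-K$, where $K=f_1+kf_2>0$. So (4.2) determines a $C^\infty$ function $\beta_0(\Delta^2)$, which we now fix.

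If $h$ is $C^\infty$, then
$$G(\psi_h)=u+G_1[h]/n+G_2[h]/n^2+O(n^{-3}),\tag{4.3}$$
with coefficients which are $C^\infty$ in $(\Delta^2,w_1)$. To see this, expand $1-F_1(t_0,v)-kF_2(t_0,v)$ to the second order in $v$, and average over $R$ by Lemma 1(ii). On $\Omega$ the result is a $C^\infty$ function of $(\omega,1/n,\Delta,w_1)$, with error $O(n^{-3})$. Expand this function to degree five about $(\omega,1/n)=(\omega_0,0)$. The remainder has mean $O(n^{-3})$, and the moments of $\omega-\omega_0$ are polynomials in $1/n$ and $\sigma^2=(r_1+r_2)/(n+2)$. This proves (4.3). We shall not need closed forms for its coefficients.

For any $\phi\in\mathcal C$ with this $\beta_0$, we have $F_i(t_0,v)-F_i(\beta_0,v)=h\hat f_i/n+O((1+R)/n^2)$. Together with Lemma 2, this gives
$$G(\phi)=u+\{G_1[0]-Kh(\Delta^2)\}/n+o(n^{-1}).$$
Thus (4.1) forces $h$ to equal the $C^\infty$ function $h_0=G_1[0]/K$, that is,
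$$\beta_1=\gamma\alpha_1+h_0.\tag{4.4}$$
With this choice $G_1[h_0]=0$, and Lemma 2 and (4.3) give
$$G(\phi)=u+n^{-2}\big\{G_2[h_0]+\tfrac12(f_1-kf_2)\bar Q-K\bar\eta\big\}+o(n^{-2}).\tag{4.5}$$
Hence $\phi$ is calibrated exactly when, as functions of $(\Delta^2,w_1)$,
$$\eta=\big\{G_2[h_0]+\tfrac12(f_1-kf_2)Q\big\}/K.\tag{4.6}$$
This determines a continuous $\beta_2$, because $Q$ and $\eta-\beta_2$ do not involve $\beta_2$.

By (4.4) and (4.6), $\beta_1$ and $\beta_2-\gamma\alpha_2$ are polynomials in $\alpha_1$ with $C^\infty$ coefficients. So if $\alpha_1$ is locally Lipschitz in the sense of section 2, the calibrated rule is regular. The remainder in (4.5) is then $O(n^{-3})$, and (2.4) applied to (4.6) shows that the braces in (4.5) are $O(n^{-1})$. In that case
$$G(\phi)=u+O(n^{-3}).\tag{4.7}$$

### 4.2 The optimal rule

**Theorem 4.** *Let $\beta_0$ solve* (4.2), *and let $\phi\in\mathcal C$ be the calibrated rule with*
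$$\alpha_1(D^2)=\tfrac12\{r_2-r_1-2\beta_0(D^2)\}$$
*and any given $\alpha_2$. Then every calibrated $\phi^*\in\mathcal C$ satisfies*
$$P_2(\phi^*)-P_2(\phi)=\frac{(p-1)f_1M}{(c+k)n^2}+o(n^{-2}),$$
*with $c$ as in* (3.1) *and $M\ge0$ as in* (3.5). *If $\alpha_1^*$ is locally Lipschitz, in particular if it is $C^1$, the remainder is $O(n^{-3})$. Thus $\phi$ minimizes $P_2$ among such rules up to $O(n^{-3})$.*

*Proof.* By section 4.1 the two rules have the same $\beta_0$ and $h$, so (3.4) applies. We have $(c+k)P_2=(P_1+cP_2)-G$, and $G(\phi^*)-G(\phi)=o(n^{-2})$ by (4.1). This gives the formula. If $\alpha_1^*$ is locally Lipschitz, both rules are regular and satisfy (4.7), so both errors are $O(n^{-3})$. □

## A The conditional distributions

We use the following properties of the Wishart distribution (Muirhead [9, Theorems 3.2.10 and 3.2.12]). Let $A\sim W_p(n,I_p)$ be partitioned with $A_{11}$ scalar.

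- $A_{11}-A_{12}A_{22}^{-1}A_{21}\sim\chi^2_{n-p+1}$, independently of $(A_{21},A_{22})$.
- Given $A_{22}$, $A_{21}\sim N_{p-1}(\boldsymbol 0,A_{22})$.
- For fixed $\boldsymbol a\ne\boldsymbol0$, $|\boldsymbol a|^2/\boldsymbol a'A_{22}^{-1}\boldsymbol a\sim\chi^2_{n-p+2}$.

*Proof of Lemma 1.* Put $\boldsymbol y=\boldsymbol x-w_1\bar{\boldsymbol x}_1-w_2\bar{\boldsymbol x}_2$, so that $\boldsymbol z=\boldsymbol y+\frac12(w_2-w_1)\boldsymbol d$. Since $\boldsymbol y$ and $\boldsymbol d$ are jointly normal and uncorrelated,
$$\boldsymbol y\sim N_p(\kappa_i\boldsymbol\delta,(1+1/N)I_p),\qquad\boldsymbol d\sim N_p(\boldsymbol\delta,\sigma^2I_p),\qquad nS\sim W_p(n,I_p)$$
are independent.

Condition on $\boldsymbol d$ and rotate it onto the first axis, which leaves the law of $S$ unchanged. Split $\boldsymbol y$ into its first coordinate $y_1$ and the rest $\boldsymbol y_2$. These are independent, with $Ey_1=\kappa_i\Delta d_1/|\boldsymbol d|$ and $|E\boldsymbol y_2|^2=\kappa_i^2\xi$. Block inversion of $S$ gives
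$$s=S_{11}-S_{12}S_{22}^{-1}S_{21},\qquad R=\boldsymbol y_2'S_{22}^{-1}\boldsymbol y_2,$$
$$V=\tfrac12(w_2-w_1)D^2+\frac{|\boldsymbol d|}s\big(y_1-\boldsymbol y_2'S_{22}^{-1}S_{21}\big).$$
The first and third properties now give (i) and (ii). By the first and second, $\boldsymbol y_2'S_{22}^{-1}S_{21}$ is $N(0,R/n)$ given $(\boldsymbol d,s,\boldsymbol y_2,S_{22})$, independently of $y_1$. This gives (iii). For $p=1$ the second block is absent. □

## B The order of the remainder

We show that continuity of $\beta_2^*$, which is all that [11] requires of it, does not give the error $O(n^{-3})$ in Theorem 3.

Take $N_1=N_2$, $\Delta=1$ and $b_0\ne0$. Let $\phi$ have $\alpha=-b_0/n$ and $\beta=b_0$. Let $\phi^*$ differ from it only by
$$\beta_2^*(D^2)=\pm\,\mathrm{sgn}(D^2-1)\,|D^2-1|^{1/2}.$$
These rules are as in Theorem 3, with $M=0$. Put $X=d_1/D^2-1$, so that $c\hat f_2/\hat f_1=\exp(b_0X)$. Subtracting (3.3) for the two rules gives
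$$\frac{n^2\{risk_1(\phi^*)-risk_1(\phi)\}}{c_1\pi_1}=\overline{\beta_2^*\,\hat f_1\,\{\exp(b_0X)-1\}}+O(n^{-1}).$$

Up to $O_p(n^{-1})$, we have $X=(s-1)-(d_1-1)$ and $D^2-1=2(d_1-1)-(s-1)$. So $\sqrt n\,(X,D^2-1)$ converges in law, with bounded moments on $\Omega$, to a centred normal pair $(X_0,T_0)$ with covariance $-10$. The right side above, multiplied by $n^{3/4}$, therefore tends to
$$\pm b_0f_1E\big[X_0\,\mathrm{sgn}(T_0)|T_0|^{1/2}\big]=\mp\frac{10\,b_0f_1E|T_0|^{3/2}}{\mathrm{Var}\,T_0}\ne0 .$$
For one choice of sign, $\phi^*$ is better than $\phi$ by a term of exact order $n^{-11/4}$.

## References

[1] Anderson, T. W. (1951). Classification by multivariate analysis, *Psychometrika*, **16**, 31–50.

[2] Anderson, T. W. (1973). An asymptotic expansion of the distribution of the Studentized classification statistic W, *Ann. Statist.*, **1**, 964–972.

[3] Bodnar, T., Mazur, S., Ngailo, E. and Parolya, N. (2017). Discriminant analysis in small and large dimensions, arXiv:1705.02826.

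[4] Bowker, A. H. (1960). A representation of Hotelling's $T^2$ and Anderson's classification statistic W in terms of simple statistics, in *Contributions to Probability and Statistics*, Stanford University Press.

[5] Das Gupta, S. (1965). Optimum classification rules for classification into two multivariate normal populations, *Ann. Math. Statist.*, **36**, 1174–1184.

[6] John, S. (1960). On some classification problems. I, *Sankhyā*, **22**, 301–308.

[7] Kudo, A. (1959). The classificatory problem viewed as a two-decision problem, *Mem. Fac. Sci. Kyushu Univ. Ser. A*, **13**, 93–125.

[8] Matsumoto, C. (2004). An optimal discriminant rule in the class of linear and quadratic discriminant functions for large dimension and samples, *Hiroshima Math. J.*, **34**, 231–250.

[9] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, New York.

[10] Sitgreaves, R. (1952). On the distribution of two random matrices used in classification procedures, *Ann. Math. Statist.*, **23**, 263–270.

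[11] Wakaki, H. and Aoshima, M. (2009). Optimal discriminant functions for normal populations, *J. Multivariate Anal.*, **100**, 58–69.

[12] Wald, A. (1944). On a statistical problem arising in the classification of an individual into one of two groups, *Ann. Math. Statist.*, **15**, 145–162.

[13] Yamada, T., Sakurai, T. and Fujikoshi, Y. (2017). High-dimensional asymptotic results for EPMCs of W- and Z-rules, Technical Report TR17-12, Hiroshima University.
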